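# Block-spin coarse graining of the square-lattice Ising ferromagnet with large cells is NP-hard below the critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel coarse-grained Monte Carlo methods approximate two objects: the law of the block spins, and the law of the microscopic spins given the block spins. We study the worst-case cost of computing them for the nearest-neighbour ferromagnet on a square lattice with $N$ sites. For every $\beta>\beta_c$ and every sufficiently large fixed cell size, it is NP-hard to approximate the exact coarse-grained Hamiltonian within $N^{1-\epsilon}$. For rational such $\beta$, and unless NP = RP, accurate reconstruction in polynomial time is also impossible. Under the same assumptions, a two-level algorithm with local coarse moves cannot have an inverse polynomial spectral gap if its reconstruction uses only the block spins and can be sampled and evaluated in polynomial time. For $\beta<\beta_c$ and large cells, known mixing results give polynomial algorithms, so the threshold is Onsager's critical point. The proof builds wires and crossings out of Wulff droplets and suppresses their errors by a recursive substitution.

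## 1. Introduction

The aim of this work is to find how far the multilevel coarse-grained Monte Carlo (CGMC) method of Kalligiannaki, Katsoulakis, Plecháč and Vlachos [1] can be improved in the presence of short-range interactions. The method rests on the factorization

$$\mu(\sigma)=\bar\mu(\eta)\,\mu(\sigma|\eta),\qquad \eta=\mathbf T\sigma,$$

of a Gibbs measure, where $\mathbf T$ records the sum of the spins in each cell. A step has two parts:

1. a move of $\eta$, tested against an approximation $\bar\mu^{(0)}$ of $\bar\mu$;
2. a reconstruction of $\sigma$ from an approximation $\mu_r(\cdot|\eta)$ of $\mu(\cdot|\eta)$, followed by a correcting test.

Theorem 2 of [1] compares the spectral gap of this chain with that of the Metropolis algorithm, with constants that depend on the two approximations. In the benchmark model of [1] the long-range energy is compressed exactly and the nearest-neighbour energy is left to the correcting test. The natural improvement is to include the nearest-neighbour energy in $\bar\mu^{(0)}$ and $\mu_r$. Cluster expansions achieve this under a smallness condition [2]. Reconstruction from block variables is also the basic step of recent inverse renormalization samplers [3, 4].

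We show that, on the square lattice and for large cells, this improvement meets a computational barrier exactly at $\beta_c$. For every $\beta>\beta_c$ and every sufficiently large fixed cell size, the exact coarse-grained Hamiltonian is NP-hard to approximate within $N^{1-\epsilon}$ (Theorem 1). For rational $\beta$ and assuming NP ≠ RP, this rules out accurate reconstruction in polynomial time. It also rules out an inverse polynomial gap for two-level chains with local coarse moves and efficient reconstruction from $\eta$ alone (Theorem 2). These results rest on worst-case block-spin configurations. The interaction is the fixed, translation invariant ferromagnet, and the input is only $\eta$.

The closest earlier results are of two kinds. In statistical mechanics, van Enter, Fernández and Sokal [5] proved that block averaging with even cell size gives a non-Gibbsian measure at sufficiently low temperature. This excludes a summable coarse potential, but not an efficient algorithm. Bertini, Cirillo and Olivieri [6] proved Gibbsianness for all $\beta<\beta_c$ and large cells, and their work supplies the tractable side of our threshold.

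In complexity theory, the unconstrained ferromagnet is tractable at all temperatures [7]. Carlson, Davies, Kolla and Perkins [8] showed that fixing the total magnetization can make it hard on bounded-degree graphs, using random graphs as gadgets. Planar hardness is known for models with antiferromagnetic couplings [9, 10, 11], and uncomputable renormalization flows are known for specially designed quantum Hamiltonians [12]. In all of these the instance is encoded in the graph or in the interaction. We know of no earlier hardness result for the block-spin map of the lattice ferromagnet at any temperature.

The proof uses standard tools from the two-dimensional Wulff construction [13, 14, 15]. These determine weights only up to factors $e^{o(q)}$ per cell, where $q$ is the cell side, and such errors accumulate when $q$ is fixed and $N$ grows. We handle them in two steps. A cancellation in the spirit of Karlin and McGregor [16] shows that a long row of cells transmits essentially one bit. A recursive substitution then squares the remaining error and cancels the unknown weights. The idea of this recursion comes from fault-tolerant computation [17, 18]; see also [19] for a related tensor renormalization.

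Section 2 defines the model, and Section 3 states the results and derives Theorem 2 from Theorem 1. Section 4 contains the recursive substitution. Section 5 constructs the droplet patterns and proves Theorem 1. The basic droplet estimates are proved in the Appendix.

## 2. The lattice system and the two-level method

Let $\Lambda_N$ be the $n\times n$ torus, $N=n^2$, and let $\sigma\in\{-1,1\}^{\Lambda_N}$. In these variables the combined Ising and Curie–Weiss benchmark of [1], with ferromagnetic nearest-neighbour coupling, is

$$H_N(\sigma)=-\sum_{\langle x,y\rangle}\sigma(x)\sigma(y)-\frac{J}{2N}\Big(\sum_x\sigma(x)\Big)^2-h\sum_x\sigma(x),\qquad \mu(\sigma)\propto e^{-\beta H_N(\sigma)}.$$

We write $\beta_c=\frac12\log(1+\sqrt2)$.

Let $q$ divide $n$, and divide $\Lambda_N$ into $M$ square cells $C_k$ with $Q=q^2$ sites each. The block spins are $(\mathbf T\sigma)(k)=\sum_{x\in C_k}\sigma(x)$. The exact coarse-grained Hamiltonian $\bar H_M$ is defined by letting $e^{-\beta\bar H_M(\eta)}$ be the average of $e^{-\beta H_N}$ over $\{\mathbf T\sigma=\eta\}$. Put

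$$Z(\eta)=\sum_{\mathbf T\sigma=\eta}e^{-2\beta|\partial\sigma|},$$

where $|\partial\sigma|$ is the number of edges with unequal spins. The terms with $J$ and $h$ are functions of $\sum_k\eta(k)$. Hence $\mu(\sigma|\eta)=e^{-2\beta|\partial\sigma|}/Z(\eta)$, and whenever $\eta'$ is a rearrangement of $\eta$,

$$\beta\big(\bar H_M(\eta')-\bar H_M(\eta)\big)=\log\frac{Z(\eta)}{Z(\eta')}.\tag{1}$$

Algorithm 2 of [1] proposes $\eta'\sim\bar\rho(\eta,\cdot)$, tests it, draws $\sigma'\sim\mu_r(\cdot|\eta')$, and tests again. Its kernel $\mathcal K_{CG}$ is reversible for $\mu$, and

$$\mathcal K_{CG}(\sigma,\sigma')\le\bar\rho(\mathbf T\sigma,\mathbf T\sigma')\,\mu_r(\sigma'|\mathbf T\sigma')\qquad(\sigma\ne\sigma').\tag{2}$$

We denote the single-spin Metropolis kernel by $\mathcal K_c$. The spectral gap $\lambda$ is the infimum of the ratio of the Dirichlet form to the variance.

## 3. Computational complexity of coarse graining and reconstruction

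The parameters $\beta,J,h,q$ are fixed. An input consists of $n$ and $\eta$.

### 3.1. The exact coarse-grained Hamiltonian

**Theorem 1.** *For every $\beta>\beta_c$ there is $q_0(\beta)$ such that the following holds for all $q\ge q_0$ and $\epsilon>0$. Given $\eta$ and a rearrangement $\eta'$ of it, it is NP-hard to approximate $\log(Z(\eta)/Z(\eta'))$ with additive error $N^{1-\epsilon}$. Consequently, for all $J$ and $h$, it is NP-hard to approximate $\bar H_M(\eta)$ with additive error $N^{1-\epsilon}$.*

**Remark.** The exponent cannot be improved. Deleting the edges between squares of side of order $\log N$, made of whole cells, changes $\log Z(\eta)$ by $O(N/\log N)$. For rational $\beta$, transfer matrices evaluate each square in polynomial time.

Theorem 1 is proved in Sections 4 and 5.

### 3.2. Reconstruction and equilibration times

**Theorem 2.** *Let $\beta>\beta_c$ be rational, let $q\ge q_0(\beta)$, let $J,h$ be arbitrary, and assume NP ≠ RP.*

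*(i) For no $\epsilon>0$ is there a polynomial-time algorithm that samples $\mu(\cdot|\eta)$ within total variation distance $N^{-\epsilon}$ for every $\eta$.*

*(ii) Suppose that $\bar\rho$ changes a bounded number of block spins, and that $\mu_r(\cdot|\eta)$ can be sampled and evaluated in polynomial time. Then, whatever the choice of $\bar\mu^{(0)}$, there is no $p$ such that $\lambda(\mathcal K_{CG})\ge N^{-p}$ for all large $N$.*

**Remarks.**

1. For $J=0$ and large $|h|$, Dobrushin's condition gives $\lambda(\mathcal K_c)\ge c/N$. For the algorithms in (ii), therefore, no comparison $\lambda(\mathcal K_{CG})\ge N^{-p}\lambda(\mathcal K_c)$ can hold.

2. The obstruction is computational. Take $\bar\mu^{(0)}=\bar\mu$ and $\mu_r=\mu(\cdot|\eta)$, and let $\bar\rho$ change a uniformly chosen block spin by $\pm2$. All acceptance probabilities are then bounded below. The Dirichlet forms satisfy $\mathcal E_{CG}(f)\ge c\,\mathbb E\operatorname{Var}(f|\eta)+c\,\mathcal E_c(\mathbb E[f|\eta])$, so $\lambda(\mathcal K_{CG})\ge c'\lambda(\mathcal K_c)$.

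3. The implementation in Appendix B of [1] keeps the old configuration and changes one spin. Its reconstruction is not a function of $\eta'$ alone, and (ii) does not apply to it.

*Proof of Theorem 2.* In each case we contradict Theorem 1 by a randomized approximation of $\log Z(\eta)$. This suffices because NP ⊆ BPP implies NP = RP.

(i) Let $\eta'$ have one more plus spin than $\eta$ in the cell $C_k$. Then

$$\frac{Z(\eta')}{Z(\eta)}=\frac{2}{Q+\eta'(k)}\;\mathbb E\Big[\sum_{x\in C_k:\ \sigma(x)=-1}e^{2\beta\sum_{y\sim x}\sigma(y)}\ \Big|\ \eta\Big].$$

The random variable lies between two positive constants. With high probability, polynomially many samples give the logarithm of this ratio within $O(N^{-\epsilon})$. At most $N$ such steps lead to $\eta\equiv Q$, for which $Z=1$. The total error is $O(N^{1-\epsilon})$.

(ii) Flipping one spin changes $\mu$ by a bounded factor. Thus $\mu(\sigma)\le1/2$ for large $N$, and $\sum_{\eta'}\bar\mu(\eta')\bar\rho(\eta',\eta)\le N^C\bar\mu(\eta)$. Use the indicator of $\sigma$ as a test function. With $\eta=\mathbf T\sigma$, inequality (2) gives

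$$\tfrac12\lambda(\mathcal K_{CG})\,\mu(\sigma)\le\sum_{\sigma'\ne\sigma}\mu(\sigma')\mathcal K_{CG}(\sigma',\sigma)\le N^C\bar\mu(\eta)\,\mu_r(\sigma|\eta).$$

If the gap is at least $N^{-p}$, then $\mu(\sigma|\eta)\le2N^{C+p}\mu_r(\sigma|\eta)$ for all $\sigma$. Under $\mu_r(\cdot|\eta)$, the variable $e^{-2\beta|\partial\sigma|}/\mu_r(\sigma|\eta)$ then has mean $Z(\eta)$ and is at most $2N^{C+p}Z(\eta)$. Polynomially many samples give $Z(\eta)$ within a factor 2. ∎

### 3.3. Temperatures above the critical one

The complementary statement is a direct consequence of known results.

**Proposition 3.** *Let $0<\beta<\beta_c$ be rational and let $q$ be sufficiently large. There is a multiple $\ell_0$ of $q$ such that, for $n$ divisible by $\ell_0$, randomized algorithms sample $\mu(\cdot|\eta)$ and approximate $\log Z(\eta)$, with error $\xi$, in time polynomial in $N$ and $1/\xi$.*

*Proof.* By [6, Section 5.1], the constrained models satisfy, uniformly in $\eta$, a finite size condition that implies strong mixing on some scale $\ell_0$. That is, in any union of $\ell_0$-squares, changing a boundary spin at $x$ changes the marginal on a set $U$ by at most $C|U|e^{-c\,\mathrm{dist}(x,U)}$ in total variation.

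Run the heat-bath dynamics on blocks of $\ell\times\ell$ such squares, as in [20]. A disagreement in one square is removed by $\ell^2$ of the updates. It can spread under $O(\ell)$ updates, each of which can be coupled to create $O(\log^2\ell)$ disagreeing squares on average. For large fixed $\ell$, path coupling gives mixing in $O(N\log(N/\xi))$ steps. The ratios in the preceding proof then give $\log Z(\eta)$. ∎

## 4. Multilevel error reduction

A *tile* is a unit square with a *leg* on some of its sides. The tile types are:

- the blank, with no legs;
- four *caps*, with one leg;
- two *wires*, with two opposite legs;
- four *crossings* $\mathsf X_0,\mathsf X_+,\mathsf X_-,\mathsf S$, with four legs.

A *layout* $\mathcal L$ is a rectangular array of tiles in which every leg faces a leg. A *tile system* consists of a finite set $I\supset\{+,-\}$ and, for each type $t$, a real tensor $F_t$ with one index in $I$ per leg. The blank has value 1. Contracting all facing legs gives a number $Z(\mathcal L)$. We write $\|\cdot\|$ for the sum of the absolute values of the entries; this norm is submultiplicative under contraction. *Rescaling* means multiplying each $F_t$ by a positive constant.

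A *pattern* assigns a sign to each leg. It is *consistent* if opposite legs agree. It is *allowed* if it is consistent and, for $\mathsf X_\pm$, the product of the horizontal and vertical signs is $\pm$.

A system is *$(\varepsilon,b)$-accurate* if $F_t=f_t+e_t$, where $\|e_t\|\le\varepsilon$, and $f_t$ takes values in $[1/b,b]$ on allowed patterns and vanishes elsewhere. The *ideal value* of an array is obtained by replacing each $F_t$ with $f_t$. As functions of the horizontal and vertical signs, put

$$g=\frac{f_{\mathsf S}}{f_{\mathsf X_0}},\qquad \chi=\log\frac{g(+,-)\,g(-,+)}{g(+,+)\,g(-,-)}.$$

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Fix an $(\varepsilon,b)$-accurate system with $\varepsilon\le(2b)^{-C_0}$ and $\chi\ge2$. Then it is NP-hard to approximate $\log(Z(\mathcal L)/Z(\mathcal L'))$ within 1, for layouts with positive values and the same number of tiles of each type.*

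For the proof we need a way to split a bond, and one lemma.

Let $B$ be a square matrix. Let $\Phi$ have two rows and $\Psi$ two columns, labelled $\pm$, and suppose that $\Gamma=\Phi B\Psi$ is invertible. The Schur complement $\Delta=B-B\Psi\Gamma^{-1}\Phi B$ satisfies

$$\Delta(x,y)\det\Gamma=\det\begin{pmatrix}\Gamma&(\Phi B)(\cdot,y)\\(B\Psi)(x,\cdot)&B(x,y)\end{pmatrix}.\tag{3}$$

For any positive $\gamma\ge\|\Delta\|^{1/2}$ we have

$$B=\begin{pmatrix}B\Psi\Gamma^{-1}&\gamma^{-1}\Delta\end{pmatrix}\begin{pmatrix}\Phi B\\ \gamma\,\mathrm{Id}\end{pmatrix}.\tag{4}$$

If a bond of a network carries $B$, we *split* it by absorbing these two factors into the tensors at its ends. The new index is either a sign or one of the remaining indices, which we call *spurious*. Applying a spurious block, $\gamma^{-1}\Delta$ or $\gamma\,\mathrm{Id}$, multiplies the norm of a tensor by at most $\gamma$.

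**Lemma 5.** *There are an absolute constant $C_1$ and a substitution $\mathcal L\mapsto\mathcal L^\sharp$, replacing each tile by a $12\times12$ array determined by its type, with the following property. Let a system be $(\varepsilon,b)$-accurate, with $\varepsilon_*:=(2b)^{C_1}\varepsilon\le1/2$. Then there is a second system whose value on $\mathcal L$ is $Z(\mathcal L^\sharp)$ and which, after rescaling, satisfies $\|e'_t\|\le\varepsilon_*\varepsilon$ and, on allowed patterns,*

$$|\log f'_t|\le\varepsilon_*\quad(t\ne\mathsf S),\qquad|\log(f'_{\mathsf S}/g)|\le\varepsilon_*.$$

*Proof.* In this proof $O(\cdot)$ hides an absolute power of $2b$.

*Doubling.* Replace each line by two parallel rails, and encode the sign $s$ by the code word $(s,-s)$. The *double* of a tile is the following $2\times2$ array.

- For a wire or $\mathsf X_0$: four copies of it.
- For a cap: two parallel copies and two blanks.
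- For $\mathsf X_\pm$: the tile $\mathsf X_\pm$ where rails with the same number cross, and $\mathsf X_\mp$ at the other two places.
- For $\mathsf S$: the tile $\mathsf S$ where the two first rails cross, and $\mathsf X_0$ elsewhere.

Encode an allowed pattern. In the first three cases, each tile type that occurs sees each of its allowed patterns equally often. So the ideal value of the double does not depend on the pattern. For $\mathsf S$ it is a constant times $g$.

A *tie* on a doubled line is a doubled $\mathsf X_+$ whose two transversal sides are closed by doubled caps. Its ideal matrix is a constant times the projection $\Pi$ onto the two code words. After division by this constant, its true matrix is $Y=\Pi+\Theta$ with $\|\Theta\|=O(\varepsilon)$.

*The substitution.* Put the double of the tile in rows and columns 6 and 7. Continue each leg by one wire tile on each rail and then by two ties, and fill the rest with blanks. The wire tiles keep the caps of different legs apart. In $\mathcal L^\sharp$, neighbouring central parts are joined by $B=Y^4$. Split these bonds, with $\Phi$ and $\Psi$ selecting the code words.

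*Entries indexed by signs.* Before $\Gamma^{-1}$ is applied, such an entry is the value of a central part with four ties on each leg and code words at the ends. Expand every tensor as $f+e$, and call a factor $e$ a fault.

The term without faults is the ideal value. The terms with one fault total $O(\varepsilon)$, and the others total $O(\varepsilon^2)$. A single fault lies on at most one horizontal and at most one vertical rail of the two main lines. The intact rails force consistency, and they cross at a tile without a fault. Hence terms with at most one fault vanish on patterns that are not allowed.

For the same reason, $\Gamma$ has diagonal entries $1+O(\varepsilon)$ and off-diagonal entries $O(\varepsilon^2)$. So the new entries are the ideal ones times $1+O(\varepsilon)$ on allowed patterns, and are $O(\varepsilon^2)$ on the other patterns.

*Spurious entries.* Since $\Pi$ has only two nonzero entries, the matrix of $3\times3$ minors of $Y$ has norm $O(\varepsilon)$. By the Cauchy–Binet formula, that of $Y^4$ has norm $O(\varepsilon^4)$. By (3) we may take $\gamma=O(\varepsilon^2)$. The entries with a spurious index therefore total $O(\varepsilon^2)$. ∎

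*Proof of Proposition 4.* Put $b_*=2b^2$, and choose $C_0$ so that $(2b_*)^{C_1}\varepsilon\le1/100$. Iterate Lemma 5 with $b_*$ in place of $b$. By induction, the $i$-th system is $(\varepsilon_i,b_*)$-accurate with $(2b_*)^{C_1}\varepsilon_i\le100^{-2^i}$. Indeed, the changes of $\log g$ add up to less than $0.03$, which keeps all weights in $[1/b_*,b_*]$. It also gives $\chi_i\ge1$.

Let $\mathcal G$ be a graph on $\{1,\dots,\nu\}$, with $\nu\ge3$. Form a grid in which each vertex owns one vertical line and $3\nu$ horizontal lines, all doubled and capped. Where a horizontal line of $x$ meets the vertical line of $y$, place:

- the double of $\mathsf X_+$, if $x=y$;
- a block with $\mathsf S$ at both crossings of equally numbered rails and $\mathsf X_0$ at the other two, if $x<y$ and $xy$ is an edge;
- the double of $\mathsf X_0$ otherwise.

In the ideal sum, all lines of a vertex $x$ carry one code word, of sign $s_x$. A block of the second kind contributes a constant times $g(s_x,s_y)g(-s_x,-s_y)$, and the other blocks contribute constants. The ideal value in the $i$-th system is therefore

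$$c\sum_{s\in\{\pm\}^\nu}e^{3\nu\chi_i\,\mathrm{cut}(s)},$$

where $c$ depends on $\mathcal G$ only through its numbers of vertices and edges.

If the layout has $m$ tiles, its ideal value is at least $b_*^{-m}$, and its true value differs from this by at most $m(4b_*+1)^m\varepsilon_i$. For some $i=\log_2m+O(1)$ the relative error is below $1/10$. Substituting $i$ times gives a layout $\mathcal L(\mathcal G)$ of polynomial size for the original system. Two graphs with the same numbers of vertices and edges give the same tile counts, so the rescaling constants cancel and

$$\Big|\log\frac{Z(\mathcal L(\mathcal G_1))}{Z(\mathcal L(\mathcal G_2))}-3\nu\chi_i\big(\mathrm{maxcut}\,\mathcal G_1-\mathrm{maxcut}\,\mathcal G_2\big)\Big|\le\nu.$$

Now let $\mathcal G$ have $e$ edges, and let $0\le k\le e$. Let $\mathcal G_1$ be $\mathcal G$ together with $2e$ disjoint edges. Let $\mathcal G_2$ consist of $e-k$ disjoint triangles and $3k$ disjoint edges. Add isolated vertices to equalize the orders. Both graphs have $3e$ edges, and their maximum cuts differ by $\mathrm{maxcut}\,\mathcal G-k$. The logarithm above is at least $-\nu$ if $\mathrm{maxcut}\,\mathcal G\ge k$, and at most $-2\nu$ otherwise. Deciding which case holds is NP-hard [21]. ∎

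## 5. Droplet patterns in constrained cells

Fix $\beta>\beta_c$, and let $m^*>0$ be the spontaneous magnetization. For finite $U\subset\mathbb Z^2$, let $Z^+(U)$ be the sum of $e^{-2\beta|\partial\sigma|}$ over configurations equal to $+1$ outside $U$. Let $P_U^+$ be the corresponding probability measure. We identify cells with squares in the plane.

The surface tension $\tau$ is a norm with the symmetries of the lattice. For a compact convex set $K$, let $\mathcal W(K)$ be the $\tau$-length of its boundary. Wulff's inequality states that $\mathcal W(K)\ge w_1|K|^{1/2}$, with equality for translates and dilates of a convex set, the *Wulff shape* [13, 15]. For the square lattice this shape is known explicitly and has no corners [22].

### 5.1. Masses and prices

A cell with $\eta(k)=Q$ is *frozen*: all its spins are $+1$. Every other cell will have a *mass* $a_k>0$, which means that $\eta(k)$ is the largest admissible value not exceeding $m^*Q(1-2\alpha a_k)$. Such a cell must contain an area of about $\alpha a_kQ$ of the minus phase. Here $\alpha$ is a small constant. Put

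$$\omega=w_1\sqrt\alpha\,q,\qquad c(K)=\mathcal W(K)/\omega.$$

A convex set of area $\alpha aQ$ has cost $c(K)\ge\sqrt a$. Concavity of the square root makes neighbouring cells share droplets. To keep track of the gain we also give each cell a *price* $\kappa_k$.

Let $A$ be large, and let $0\le\theta\le1$. We use three kinds of cell.

| Cell | Mass | Price |
|---|---|---|
| heavy | $A$ | $\sqrt{A+1}-\frac12$ |
| light | $a\in(0,2]$ | $\sqrt{A+a}-\sqrt{A+1}+\frac12$ |
| hub with parameter $\theta$ | $A_\theta$ | $\sqrt{A_\theta+2}-1$ |

Here $A_0=A-1$, and for $\theta>0$ the number $A_\theta\in(A-1-\theta,A-1)$ solves

$$\sqrt{A_\theta+2+2\theta}-\sqrt{A_\theta+2}=2\big(\sqrt{A+1+\theta}-\sqrt{A+1}\big).$$

It exists by concavity and the intermediate value theorem. Similarly, there is $a_*\in(1/9,1/4)$ such that a light cell of mass $a_*$ has price $\sqrt{a_*}$. Light cells have mass 1 unless stated otherwise.

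Each nonblank tile type has a *core*.

- For a wire, the core is a line of three cells: light, heavy, light.
- For a cap it is the same, except that the light cell opposite the leg has mass $a_*$.
- For a crossing it is a hub with its four neighbours, which are light.
  - For $\mathsf X_0$ the parameter is 0.
  - For $\mathsf X_+$ the parameter is 1, and the east and north neighbours have mass 2.
  - For $\mathsf X_-$ the parameter is 1, and the east and south neighbours have mass 2.
  - For $\mathsf S$ the parameter is a small $\theta>0$, and the east and south neighbours have mass $1+\theta$.

A *segment* is a row or column of at least two cells, alternately heavy and light. A *star* is a core continued at each leg by a segment that begins with a heavy cell, called an *arm*. A *design* $D$ is a segment or a star, surrounded by frozen cells.

A *group* is a set of cells of a design with a common corner. Writing $a(G)$ and $\kappa(G)$ for its total mass and price, define its *slack* by

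$$\mathrm{sl}(G)=\sqrt{a(G)}-\kappa(G).$$

The following groups are called *regular*.

- A heavy cell with an adjacent light cell. The slack is 0.
- A cell of mass $a_*$ alone. The slack is 0.
- A *triple*, consisting of a hub with one horizontal and one vertical neighbour. The slack is 0 if the two light masses are equal. Otherwise it is
$$j_\theta=\sqrt{A_\theta+2+\theta}-\tfrac12\big(\sqrt{A_\theta+2}+\sqrt{A_\theta+2+2\theta}\big)>0.$$

Note that $j_\theta\to0$ as $\theta\to0$.

The other nonempty groups are a single heavy cell, a single hub, a single light cell of mass at least 1, a hub with one neighbour, and two diagonally adjacent light cells. As $A\to\infty$, their slacks tend to limits that are at least $\sqrt2-1$, uniformly in $\theta$. We fix $A$ so large that all these slacks are at least $1/3$, and $j_\theta\le1/10$ for all $\theta$.

We also need each regular group to have a *droplet*. This is a Wulff shape that meets each cell $k$ of the group in area $\alpha a_kQ$, and stays at distance of order $q$ from all other cells. For a single cell, centre the shape in the cell. For two cells, slide it along the line through their centres. For a triple, cut off pieces of the two light masses by a vertical and a horizontal line. Since the shape has no corners, these closed pieces are disjoint when $A$ is large, so the shape avoids the fourth quadrant. We enlarge $A$ accordingly.

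Let $n(K)$ be the number of cells of a design within distance $2q$ of $K$. A design lies in one row and one column, so $n(K)\le2(\operatorname{diam}K/q+6)$. Also, $c(K)$ is at least $\alpha^{-1/2}\operatorname{diam}K/q$ times a constant depending only on $\beta$. We fix $\alpha$ so small that all droplets have diameter at most $q/10$ and

$$c(K)\ge2\sqrt A\,n(K)\qquad\text{whenever }\operatorname{diam}K\ge q/2.\tag{5}$$

### 5.2. Short designs

A *pair* consists of two adjacent cells of a segment or an arm. Its sign is $+$ if the light cell lies to the right of or above the heavy cell, and $-$ otherwise. The pairs at the free ends of a design are its *end pairs*. For a star, their signs form a pattern.

Let $\delta>0$ be small. The *strips* of a horizontal pair are its first and its last $\lfloor\delta q\rfloor$ columns. The pair is *good* if neither strip is crossed, from its first to its last column, by a nearest-neighbour path of minus spins. This is an increasing event. Vertical pairs are treated in the same way.

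We write $f\lesssim f'$ if

$$\limsup_{\delta\to0}\ \limsup_{q\to\infty}\ q^{-1}\log(f/f')\le0,$$

uniformly over the objects under consideration. We write $f\asymp f'$ if this holds in both directions. A design is *short* if its number of cells is bounded in terms of $\delta$. The constants $C,c$ do not depend on $\delta$ or $q$.

The next three lemmas are proved in the Appendix. Put $r_q=\lfloor q^{1/8}\rfloor$.

**Lemma 6.** *For finite $U,V\subset\mathbb Z^2$,*

$$0\le\log\frac{Z^+(U\cup V)\,Z^+(U\cap V)}{Z^+(U)\,Z^+(V)}\le C\sum_{x\in U\setminus V}\ \sum_{y\in V\setminus U}e^{-c|x-y|}.$$

**Lemma 7.** *Fix a design $D$, a square of cells $\Lambda\supset D$, and $x>0$. With $P_\Lambda^+$-probability at least $1-e^{-x\omega+o(q)}$, there is a finite family of compact convex sets $K$ such that:*

*(a) $\sum_Kc(K)\le x$;*

*(b) $2m^*\sum_K|K\cap C_k|\ge m^*Q-(\mathbf T\sigma)(k)$ for every $k\in D$;*

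*(c) every minus cluster of diameter at least $r_q$ is contained in the $r_q$-neighbourhood of one of the sets.*

**Lemma 8.** *Fix a design $D$ and a partition of it into regular groups $G$ that includes its end pairs. Let $U$ be obtained from $D$ by deleting any sites in the strips of the end pairs. Let $\eta'(k)$ be integers with the parity of $|U\cap C_k|$, and suppose that $|C_k\setminus U|+|\eta'(k)-\eta(k)|\le\delta'Q$, where $\delta'\ge0$ is small. Then, with $P_U^+$-probability at least*

$$\exp\Big(-\omega\sum_G\sqrt{a(G)}-C|D|\sqrt{\delta'}\,q-o(q)\Big),$$

*the end pairs are good and the spins in each $U\cap C_k$ sum to $\eta'(k)$. Here $|D|$ is the number of cells, and the bound is uniform in $U$ and $\eta'$.*

We apply Lemma 7 only to decreasing events. By the FKG inequality, their $P_U^+$-probability is at most their $P_\Lambda^+$-probability whenever $U\subset\Lambda$.

Define $z$ and $\zeta$ by $Z^+(\text{one cell})=z\zeta$ and $Z^+(\text{two adjacent cells})=z\zeta^2$. Build a design by attaching one cell at a time. A new cell shares a side with one old cell and at most a corner with the others, so Lemma 6 gives $Z^+(D)=z\zeta^{|D|}e^{O(|D|)}$. We therefore normalize the constrained partition function as

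$$u(D)=\frac{e^{\omega\kappa(D)}Z^+(D)}{z\,\zeta^{|D|}}\;P_D^+\big(\mathbf T\sigma=\eta\text{ on }D,\ \text{the end pairs are good}\big).$$

For a consistent pattern $s$ of a crossing $t$, let $E_t(s)$ be the slack of the triple selected by $s$. The sign $+$ selects the east or north neighbour, and $-$ selects the west or south neighbour. For wires and caps put $E_t(s)=0$. Thus $E_t(s)=j_1$ on the consistent patterns of $\mathsf X_\pm$ that are not allowed, and $E_{\mathsf S}(s)=j_\theta$ when the two signs agree. In all other cases $E_t(s)=0$.

**Lemma 9.** *A short segment has $u\asymp1$ if its length is even, and $u\lesssim e^{-\omega/6}$ if its length is odd. A short star of type $t$ and pattern $s$ has $u\asymp e^{-\omega E_t(s)}$ if $s$ is consistent, and $u\lesssim e^{-\omega/6}$ otherwise.*

*Proof.* A line with two end pairs has even length exactly when their signs agree. In the even and consistent cases, pairing the cells along each line gives a partition into regular groups, of total slack 0 or $E_t(s)$ respectively. For a cap, the cell of mass $a_*$ may remain alone. Lemma 8 with $\delta'=0$ gives the lower bounds.

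For the upper bounds, suppose that $\mathbf T\sigma\le\eta$ on $D$ and that a family satisfies (b). Define

$$t_{K,k}=\frac{|K\cap C_k|}{\sum_{K'}|K'\cap C_k|},\qquad \mathrm{ex}(K)=c(K)-\sum_kt_{K,k}\kappa_k.$$

Then $\sum_K\mathrm{ex}(K)=\sum_Kc(K)-\kappa(D)$, and $|K\cap C_k|\ge t_{K,k}\,\alpha a_kQ$.

If $\operatorname{diam}K<q/2$, each level set $G_r=\{k:t_{K,k}>r\}$ is a group. The inequalities of Wulff and Jensen give

$$c(K)\ge\Big(\sum_kt_{K,k}a_k\Big)^{1/2}\ge\int_0^1\sqrt{a(G_r)}\,dr,\qquad\text{so}\qquad \mathrm{ex}(K)\ge\int_0^1\mathrm{sl}(G_r)\,dr.\tag{6}$$

If $\operatorname{diam}K\ge q/2$, then (5) gives

$$\mathrm{ex}(K)\ge n(K)+\sum_kt_{K,k}\,\mathrm{sl}(\{k\}).\tag{7}$$

Summing over $K$, we obtain weights $y(G)\ge0$ with $\sum_{G\ni k}y(G)=1$ for every $k$, and

$$\sum_Kc(K)\ge\kappa(D)+\sum_Gy(G)\,\mathrm{sl}(G).$$

By Lemma 7, it remains to bound the last sum from below. It is nonnegative, which settles caps and all cases with exponent zero.

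On a line without a cap, number the cells $1,\dots,l$. Let $x_i$ be the weight of the groups containing both $i$ and $i+1$. Let $d_i$ be the weight of the groups containing $i$ but neither of its neighbours on this line. Then

$$x_{i-1}+x_i=1-d_i,\qquad x_0=x_l=0,$$

so $x_i\ge1-\sum_{i'}d_{i'}$ for every odd $i$.

Let $d$ be the sum of the $d_i$ over the one or two lines of the design. A group counted in $d$ is not regular, and it is counted at most twice. These groups therefore contribute slack at least $d/6$.

If some line has odd length, then $d\ge1$. If both lines of a crossing have even length, the triple selected by $s$ has weight at least $1-d$, because the groups containing the hub have total weight 1. The total slack is then at least $d/6+(1-d)_+E_t(s)\ge E_t(s)$. ∎

### 5.3. Long segments

The *matrix* of a segment is its constrained partition function, regarded as a function of the spins $x,y\in\{\pm1\}^q$ adjacent to its two ends.

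**Lemma 10.** *The matrix of a pair, restricted to configurations in which the pair is good, is $\asymp\varphi(x)\psi(y)$ for some positive functions $\varphi,\psi$.*

*Proof.* Call the pair $D$. Reveal its first column, the minus clusters in $D$ that meet this column, and their neighbours in $D$. Let $V_1$ be the revealed set, and define $V_2$ from the last column in the same way. Goodness is a separate condition on each of the two revealed configurations, and it places $V_1$ and $V_2$ inside the strips.

All sites adjacent to $U=D\setminus(V_1\cup V_2)$ have spin $+1$. The sum over the spins in $U$ is therefore $Z^+(U)$ times the $P_U^+$-probability of two prescribed sums. By Lemma 6,

$$Z^+(U)\asymp Z^+(D\setminus V_1)\,Z^+(D\setminus V_2)/Z^+(D).$$

The probability is $\gtrsim e^{-\omega\sqrt{A+1}}$ by Lemma 8 with $\delta'=2\delta$. For the reverse bound, the configuration extended by $+1$ satisfies $\mathbf T\sigma\le\eta+2\delta Q$. Any family satisfying (b) then has total area at least $(A+1-C\delta)\alpha Q$, and hence total cost at least $\sqrt{A+1-C\delta}$. Lemma 7 applies.

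So, up to $\asymp$, the weight factorizes over the two revealed configurations. Summing over them proves the lemma. ∎

This gives a *cutting rule*. Let $D_0$ be a pair of a design $D$, disjoint from its end pairs. Let $D_1$ and $D_2$ be the two parts of $D$ on either side of it, each including $D_0$. The contribution to $u(D)$ of the configurations with $D_0$ good satisfies

$$u(D;\ D_0\text{ good})\asymp\frac{u(D_1)\,u(D_2)}{u(D_0)}\asymp u(D_1)\,u(D_2).\tag{8}$$

The first relation follows by inserting Lemma 10 in all four partition functions, since the normalizing factors cancel exactly. The second is Lemma 9. The rule is uniform in the size of $D$, and each estimate below uses it an absolutely bounded number of times.

**Lemma 11.** *For small $\delta$ there is an even $R=R(\delta)\ge20$ such that the following holds for large $q$. In a segment of $R$ cells, with arbitrary spins at its two ends and conditioned on $\mathbf T\sigma=\eta$, at least $0.45R$ pairs are good with probability at least $1-e^{-q}$.*

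*Proof.* Define the constant $x_0$ by $x_0\omega=(8\beta+2)q$. We show that at least $0.45R$ pairs are good whenever $\mathbf T\sigma\le\eta$ and a family satisfies (a)–(c) with $x=\kappa(D)+x_0$. By Lemmas 7 and 8, the conditional probability of failure with plus ends is then at most $e^{-x_0\omega+o(q)}$. Changing the end spins changes probabilities by a factor of at most $e^{8\beta q}$, so the lemma follows.

The excesses $\mathrm{ex}(K)$ are nonnegative and sum to at most $x_0$. We distinguish three kinds of set.

- $K$ is *tiny* if $\operatorname{diam}K<\delta q/2$.
- $K$ is *paired* if $\delta q/2\le\operatorname{diam}K<q/2$ and $t_{K,k}>1/2$ for two adjacent cells $k$.
- All other sets are *stray*.

For a tiny set, $t:=\sum_kt_{K,k}\le2\delta^2/\alpha$. Hence $\mathrm{ex}(K)\ge\sqrt t-\sqrt A\,t\ge t$ for small $\delta$. So at most $x_0$ cells receive all their weight from tiny sets.

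A stray set has $\mathrm{ex}(K)\ge c_\delta\,n(K)$ for some $c_\delta>0$ independent of $R$. For diameter at least $q/2$ this follows from (7). Otherwise $n(K)\le7$, and $K$ meets at most two adjacent cells, with fractions $t_1,t_2$. Then

$$\mathrm{ex}(K)\ge\max\big\{\sqrt{t_1a_1+t_2a_2},\ c\delta\big\}-t_1\kappa_1-t_2\kappa_2.$$

The right side is continuous, and it is positive on the compact set $\{t\in[0,1]^2:\min(t_1,t_2)\le1/2\}$. Indeed, it is positive for $t_1\ne t_2$ by (6), for $0<t_1=t_2<1$ because $\sqrt{t_1}>t_1$, and at the origin because of the term $c\delta$.

Thus all but $x_0(1+1/c_\delta)$ cells are farther than $2q$ from every stray set and belong to the pair of some paired set $K$. We claim that this pair is good. Otherwise, by (c), a set $K'$ that is not tiny comes within $r_q+1$ of one of the two ends of the pair. It is not stray, so it is paired. Since its diameter is less than $q/2$, its two cells are the ones adjacent to that end. Then $K$ and $K'\ne K$ both have fraction greater than $1/2$ in one cell, which is impossible.

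Any even $R\ge20+10x_0(1+1/c_\delta)$ now has the required property. ∎

A segment of $R$ cells will be called a *window*.

**Lemma 12.** *There is an odd $L$, with $q^3\le L\lesssim1$, such that the matrix $B$ of a segment of $L$ cells satisfies*

$$|\det(\Phi B\Psi)|\le e^{-q^3}\operatorname{per}(\Phi B\Psi)$$

*for all nonnegative $\Phi$ with three rows and $\Psi$ with three columns. Here $\operatorname{per}$ denotes the permanent.*

*Proof.* Inequalities between matrices are entrywise. Let $V$ be the matrix of a window, and let $V_i$ be its restriction to the event that the $i$-th pair is good. Lemma 10 gives rank-one matrices $N_i$ with $pV_i\le N_i\le V_i$, where $p\asymp1$ and $p\le1$. Lemma 11 gives $\sum_iV_i\ge0.4R\,V$.

Take any three entries of $V$. For some $i$, the three ratios $V_i/V$ at these entries sum to at least $1.2$, so two of them are at least $0.1$. Therefore

$$W=\frac1{3R}\sum_i\big(N_i\otimes N_i\otimes V+N_i\otimes V\otimes N_i+V\otimes N_i\otimes N_i\big)$$

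satisfies $p'V^{\otimes3}\le W\le V^{\otimes3}$, with $p'=p^2/(300R)$.

Each term of $W$ has two equal factors of rank one, so $W$ annihilates antisymmetric tensors. On such tensors, $V^{\otimes3}$ agrees with the nonnegative matrix $V^{\otimes3}-W\le(1-p')V^{\otimes3}$.

Let $L$ be the least odd length that holds $\lceil q^3/p'\rceil$ windows separated by single cells. Then $\Phi B\Psi$ is a product of these window matrices and other nonnegative matrices. Apply its third tensor power to the alternating tensor. All intermediate tensors are antisymmetric, so each $V^{\otimes3}$ may be replaced by $V^{\otimes3}-W$. Taking absolute values gives the claim. ∎

**Lemma 13.** *There is $v>0$ with the following properties.*

*(i) A segment whose length is within $2R$ of $L$ has $u\asymp v$ if the length is even, and $u\lesssim e^{-\omega/6}v$ if it is odd. For length $L+5$ we have $u=v$.*

*(ii) Consider a star of type $t$ and pattern $s$ with $m$ arms, each of length $L+2$ or $L+3$. Then $u\asymp v^me^{-\omega E_t(s)}$ if $s$ is consistent, and $u\lesssim v^me^{-\omega/6}$ otherwise.*

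*Proof.* (i) By reflection, all segments of a given even length $i$ have the same value $v(i)$. Put $v=v(L+5)$. By (8) and Lemma 9, for even lengths,

$$v(i)\,v(i')\lesssim v(i+i'-2),\qquad\text{and}\qquad v(i')\lesssim v(i)\quad\text{if }0\le i-i'\le10R.\tag{9}$$

Take a segment of odd length $i$, with $5\le i\le2L$. Divide the cells between its end pairs into windows and a remainder of fewer than $R$ cells. By Lemma 11 and $L\lesssim1$, at least half of its weight comes from configurations with a good pair in every window.

Choose one good pair in each window, and list these together with the two end pairs. The end pairs have opposite signs, so there is a first change of sign in the list. Cut at the two pairs where it occurs, omitting a cut at an end pair. This leaves an odd segment of at most $2R+4$ cells between two even segments. Sum over the $\lesssim1$ possible positions. By (8), (9) and Lemma 9,

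$$u\lesssim e^{-\omega/6}\,v(i-1).\tag{10}$$

Next let $i',i$ be even, with $L/2\le i'\le i\le\min(i'+5R,2L)$. In a segment of length $i$, the window that follows the first $5R+2$ cells contains a good pair with probability at least $1/2$. Cut there. The first part is short, so it has $u\lesssim1$. The second has length between $i'-6R$ and $i'$, so it has $u\lesssim v(i')$ by (9) and (10). Hence $v(i)\lesssim v(i')$. Together with (9) and (10), this proves (i).

(ii) At least half of the weight comes from configurations with a good pair in the first window of every arm. By (8), $u$ is $\asymp$ the maximum, over the positions of these pairs, of the value of a short star times the values of $m$ segments as in (i).

If the short star has pattern $s$, all the segments are even, and Lemma 9 gives the stated estimate. Such positions exist. For any other pattern, some segment is odd, and the product is $\lesssim v^me^{-\omega/6}$. Since $E_t(s)\le1/10$, the claim follows. ∎

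### 5.4. Proof of Theorem 1

Given a layout, place the cores of its tiles with their centres $L+3$ cells apart. Join facing legs by segments of $L$ cells that begin and end with a heavy cell. Freeze all other cells, including a surrounding frame. Call the resulting block-spin configuration $\eta(\mathcal L)$.

Then $Z(\eta(\mathcal L))$ is the value of a tensor network. Each core is a tensor indexed by its outermost column or row of spins at each leg, and each bond carries the matrix $B$ of Lemma 12. We include the factor $e^{\omega\kappa_k}/\zeta$ for every cell that is not frozen, and we divide $B$ by $zv$. This changes the value by a factor that depends only on the tile counts.

Split every bond by (4), with the following choice. The row $\Phi_s$ is the partition function of a continuation of the segment by two or three cells at its beginning. The length is chosen so that the end pair has sign $s$, and this pair is required to be good. The column $\Psi_s$ is defined in the same way at the other end. The diagonal entries of $\Gamma$ come from segments of length $L+5$, and the other two from lengths $L+4$ and $L+6$. By Lemma 13(i), the diagonal entries equal 1 and the others are $\lesssim e^{-\omega/6}$.

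The number $z$ and the nonzero entries of the cores, $\Phi$ and $\Psi$ all lie between $e^{-Cq^2}$ and $e^{Cq^2}$. The entries of $B$ agree up to a factor $e^{4\beta q}$, so $\Gamma_{++}=1$ implies $\|B\|\le e^{Cq^2}$. By (3) and Lemma 12, $\|\Delta\|\le e^{-q^3+Cq^2}$. Hence the spurious entries of each new tensor total at most $e^{-q^3/3}$.

Rescale each tensor with $m$ legs by $z^{m-1}$. Before $\Gamma^{-1}$ is applied, its entry at a pattern is $u/v^m$ for the star in Lemma 13(ii). Applying $\Gamma^{-1}$ changes this entry by $\lesssim e^{-\omega/6}$. We have thus obtained an $(\varepsilon,b)$-accurate tile system with

$$\varepsilon\lesssim e^{-\omega j_1},\qquad b\lesssim e^{\omega j_\theta},\qquad e^\chi\asymp e^{2\omega j_\theta}.$$

Choose $\theta>0$ with $C_0j_\theta<j_1/2$, and then choose $\delta$ small. Since $\omega$ is a fixed multiple of $q$, the hypotheses of Proposition 4 hold for all $q\ge q_0(\beta)$.

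Fix such a $q$. The map $\mathcal L\mapsto\eta(\mathcal L)$ is specified by finitely many integers, so it is computable in polynomial time. Layouts with equal tile counts give, on a common torus, configurations that are rearrangements of each other. By Proposition 4, it is NP-hard to approximate $\log(Z(\eta)/Z(\eta'))$ within 1.

Finally, let these instances have $N_0$ sites, and repeat them periodically $p\times p$ times. Because of the frozen frames, the logarithm is multiplied by $p^2$. For $p^2\ge N_0^{1/\epsilon}$, the new size $N=p^2N_0$ satisfies $N^{1-\epsilon}\le p^2$. This proves the first assertion. The second follows from (1) and the first assertion with $\epsilon/2$. ∎

## 6. Conclusions

For large cells, the exact coarse-grained Hamiltonian and the exact reconstruction of the square-lattice ferromagnet are tractable above the critical temperature and hard below it. Below the critical temperature, therefore, no efficiently computable family of multi-body corrections has error $N^{1-\epsilon}$ for all block-spin configurations, unless P = NP. Under the assumptions of Theorem 2, an efficient two-level sampler with local coarse moves and an inverse polynomial gap cannot rebuild the microscopic state from the block spins alone.

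We do not treat $\beta=\beta_c$, small cells, or block spins drawn from $\bar\mu$, and we give no explicit bound on $q_0(\beta)$.

## Appendix A. Proofs of the droplet estimates

We use three known facts, valid for every $\beta>\beta_c$.

**(F1)** For every finite $U$, $0\le\operatorname{Cov}_U^+(\sigma(x),\sigma(y))\le Ce^{-c|x-y|}$. This follows from exponential decay in the plus state [23] and the GHS inequality.

**(F2)** In a square with plus boundary condition, and for a large scale $r$, one can attach to each configuration a family of closed polygons, called skeletons, with the following properties. Their vertices lie on the dual lattice, and their sides have length at least $cr$. Every contour of diameter at least $r$ lies within distance $r$ of one polygon. A given family of total $\tau$-length $l$ occurs with probability at most $e^{-l}$. See [13] and [15, Section 2.2].

**(F3)** In the infinite-volume wired random-cluster representation, two dual sites with difference $x$ are dual-connected with probability $e^{-(1+o(1))\tau(x)}$ as $|x|\to\infty$ [13, 15]. In a box of radius $r$ with any boundary condition, the centre is dual-connected to the boundary with probability at most $Ce^{-cr}$ [24].

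*Proof of Lemma 6.* Add the sites of $U\setminus V$ and of $V\setminus U$ one at a time. The logarithm becomes a sum, over $x\in U\setminus V$ and $y\in V\setminus U$, of terms

$$\log\frac{Z^+(Y)\,Z^+(Y\setminus\{x,y\})}{Z^+(Y\setminus\{x\})\,Z^+(Y\setminus\{y\})}=\log\frac{P_Y^+(\sigma(x)=\sigma(y)=1)}{P_Y^+(\sigma(x)=1)\,P_Y^+(\sigma(y)=1)},$$

for suitable sets $Y$. Both probabilities in the denominator are at least $1/2$. So each term lies between 0 and the covariance, and (F1) applies. ∎

For the other two lemmas, divide the lattice into boxes of side $r_q^2$. A box is *plus-screened* if no minus path in it joins its outermost layer to a site at distance $2r_q$ from that layer. *Minus-screened* is defined symmetrically. Given $\xi>0$, call a box *atypical* if its mean spin is below $-m^*-\xi$, or if it is $\pm$-screened and its mean spin differs from $\pm m^*$ by more than $\xi$.

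**Lemma 14.** *Let $|U|=O(q^2)$ and $\xi>0$. For large $q$, with $P_U^+$-probability at least $1-e^{-q^{3/2}}$, the atypical boxes contained in $U$ cover at most $\xi Q$ sites.*

*Proof.* Condition on all spins outside one box. The conditional law dominates the law with minus boundary condition. Under the latter, the mean spin tends to $-m^*$ in probability, by (F1) and Chebyshev's inequality.

Next reveal the outermost layer, the minus clusters that meet it, and their neighbours. If the box is plus-screened, the unrevealed set has plus boundary condition and contains all sites farther than $2r_q$ from the layer. At sites farther than $4r_q$ from the layer, the expected spin tends to $m^*$ uniformly, by monotonicity in the domain. By (F1), the mean spin of the box tends to $m^*$ in probability. The minus-screened case is symmetric.

Thus a box is atypical with conditional probability $o(1)$, uniformly. The number of atypical boxes is dominated by a binomial variable with $O(Q/r_q^4)$ trials and success probability $o(1)$. Since $Q/r_q^4\ge q^{3/2}$, the claim follows. ∎

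*Proof of Lemma 7.* Use (F2) with $r=r_q$. There are at most $(C|\Lambda|)^i$ families with $i$ vertices in total, where $|\Lambda|=O(q^2)$ counts sites. Each has length at least $cr_qi$. For fixed $\xi'>0$ and large $q$, the sum of $e^{-\xi'l}$ over all families is therefore at most 2. So the total length is at most $(x-\xi')\omega$, except with probability $2e^{-(1-\xi')(x-\xi')\omega}$.

Take the convex hulls of the polygons. In any norm, a closed curve is at least as long as the boundary of its convex hull. Hence the total cost is at most $x-\xi'$. Every minus cluster is enclosed by a contour, which gives (c).

By (c), boxes farther than $r_q$ from all hulls are plus-screened. There are $O(q/r_q)$ hulls, with total perimeter $O(q)$. The remaining boxes therefore cover, in the cell $C_k$, an area of at most $\sum_K|K\cap C_k|+o(Q)$. On the event of Lemma 14, this gives (b) up to an error $C\xi Q$.

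Remove the error by adding to the family a square of area $C\xi Q$ in each cell of $D$. For small $\xi$ these squares cost at most $\xi'$. Since $\xi'$ is arbitrary, the lemma follows. ∎

*Proof of Lemma 8.* Let $\xi_0>0$ be small, and put $\xi_1=C\delta'+\xi_0$ with $C$ large. Shrink the droplet of each group so that its area in every cell is multiplied by $1-\xi_1$. A homothety centred at the cell centre, at the midpoint of the common side, or at the common corner does this. The resulting droplets $K$ are at distance of order $q$ from each other, from $U^c$, and from the strips of the end pairs.

*Creating the droplets.* Use the Edwards–Sokal coupling, with $U^c$ wired. Along each $\partial K$, choose dual sites within distance 1 of the curve, with consecutive distances between $l$ and $3l$. Take first $l$ and then $l'$ large, independently of $q$. By (F3) and monotonicity in the boundary condition, two consecutive sites $x,y$ are dual-connected within distance $l'$ of $x$ with probability at least $e^{-(1+\xi_0)\tau(x-y)}$. By the FKG inequality, all these connections occur with probability at least

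$$\exp\Big(-(1+3\xi_0)\,\omega\sum_G\sqrt{a(G)}\Big).$$

They form a closed dual walk around the inner part of each droplet.

Condition on this event, which depends only on edges near the curves. By (F3), with probability tending to 1, no dual path of diameter $r_q/4$ starts farther than $r_q$ from the curves. Planar duality then has three consequences.

- Every box in $U$ farther than $2r_q$ from the curves has an open circuit surrounding its centre, within distance $r_q$ of its outermost layer.
- The circuits outside the droplets are connected to $U^c$. Those inside one droplet belong to a single cluster, which is not connected to $U^c$.
- Each strip of an end pair has an open crossing that joins the frozen cells on its two sides.

With probability at least $2^{-|D|}$, all the inner clusters receive spin $-1$. The boxes considered are then minus-screened inside the droplets and plus-screened outside them, and the end pairs are good.

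Intersect this event with that of Lemma 14, for $\xi$ much smaller than $\xi_0$. The loss $e^{-q^{3/2}}$ is negligible. On the resulting event, the sum over each $U\cap C_k$ exceeds $\eta'(k)$ by an amount between 0 and $C\xi_1Q$.

*Fixing the sums exactly.* In each cell choose a square of area $C'\xi_1Q$, away from the droplets and the strips. For large $C'$, reversing all its spins brings the cell sum below $\eta'(k)$. Reverse them one at a time, row by row. The sum moves in steps of 2, so at some stage it equals $\eta'(k)$, and we stop there.

The reversed sets have total perimeter at most $C|D|\sqrt{\xi_1}\,q$. So the weight decreases by a factor of at most $e^{C|D|\sqrt{\xi_1}q}$. Each configuration has at most $(Q+1)^{|D|}$ preimages under this map. Since $\xi_0$ is arbitrary, the lemma follows. ∎

## References

[1] E. Kalligiannaki, M. A. Katsoulakis, P. Plecháč, D. G. Vlachos, Multilevel coarse graining and nano-pattern discovery in many particle stochastic systems, arXiv:1109.0459.

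[2] M. A. Katsoulakis, P. Plecháč, L. Rey-Bellet, D. K. Tsagkarogiannis, Coarse-graining schemes for stochastic lattice systems with short and long-range interactions, arXiv:1003.1506.

[3] A. Hasenfratz, E. T. Neil, L. Parato, N. Schwartz, Renormalization-guided inverse blocking for lattice field generation: construction and validation, arXiv:2608.28580.

[4] D. Bachtis, Exact and near-exact inverse renormalization group with constrained Monte Carlo, arXiv:2611.07641.

[5] A. C. D. van Enter, R. Fernández, A. D. Sokal, Regularity properties and pathologies of position-space renormalization-group transformations, J. Stat. Phys. 72 (1993).

[6] L. Bertini, E. N. M. Cirillo, E. Olivieri, Renormalization-group transformations under strong mixing conditions: Gibbsianness and convergence of renormalized interactions, J. Stat. Phys. 97 (1999); arXiv:cond-mat/9905434.

[7] M. Jerrum, A. Sinclair, Polynomial-time approximation algorithms for the Ising model, SIAM J. Comput. 22 (1993).

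[8] C. Carlson, E. Davies, A. Kolla, W. Perkins, Computational thresholds for the fixed-magnetization Ising model, arXiv:2111.03033.

[9] F. Barahona, On the computational complexity of Ising spin glass models, J. Phys. A 15 (1982).

[10] L. A. Goldberg, M. Jerrum, C. McQuillan, Approximating the partition function of planar two-state spin systems, arXiv:1208.4987.

[11] H. Guo, X. Zhang, Approximating spin systems on planar graphs, arXiv:2608.06172.

[12] J. D. Watson, E. Onorati, T. S. Cubitt, Uncomputably complex renormalisation group flows, arXiv:2102.05145.

[13] C.-E. Pfister, Large deviations and phase separation in the two-dimensional Ising model, Helv. Phys. Acta 64 (1991).

[14] D. Ioffe, R. H. Schonmann, Dobrushin–Kotecký–Shlosman theorem up to the critical temperature, Comm. Math. Phys. 199 (1998).

[15] M. Biskup, L. Chayes, R. Kotecký, Critical region for droplet formation in the two-dimensional Ising model, Comm. Math. Phys. 242 (2003); arXiv:math/0212300.

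[16] S. Karlin, J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959).

[17] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton, 1956.

[18] D. Aharonov, M. Ben-Or, Fault-tolerant quantum computation with constant error rate, SIAM J. Comput. 38 (2008).

[19] T. Kennedy, S. Rychkov, Tensor renormalization group at low temperatures: discontinuity fixed point, Ann. Henri Poincaré 25 (2024).

[20] M. Dyer, A. Sinclair, E. Vigoda, D. Weitz, Mixing in time and space for lattice spin systems: a combinatorial view, Random Structures Algorithms 24 (2004).

[21] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976).

[22] C. Rottman, M. Wortis, Exact equilibrium crystal shapes at nonzero temperature in two dimensions, Phys. Rev. B 24 (1981).

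[23] J. T. Chayes, L. Chayes, R. H. Schonmann, Exponential decay of connectivities in the two-dimensional Ising model, J. Stat. Phys. 49 (1987).

[24] H. Duminil-Copin, A. Raoufi, V. Tassion, Sharp phase transition for random-cluster and Potts models via decision trees, Ann. of Math. 189 (2019).
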